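# On the convergence of unbounded Augmented Lagrangian multipliers in convex semialgebraic conic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the dual optimum of a convex conic program is not attained, the multipliers of an Augmented Lagrangian method are unbounded, and sequential optimality conditions describe only subsequences of them. We describe the whole sequence for convex semialgebraic problems with a feasible dual, when the subproblems are solved with summable errors. No constraint qualification is assumed. Suppose that the penalty parameters of the classical method are bounded with a divergent sum, or grow geometrically. Then its multipliers equal a convergent sequence plus a finite linear combination of rational powers of $t,\log t,\log\log t,\dots$, where $t$ is the sum of the penalty parameters. The unbounded terms do not depend on the starting point, and logarithms of every depth occur in linear semidefinite programming. The safeguarded method has an expansion without logarithms when the dual optimum is not attained. In both cases the coefficients form a facial reduction sequence, and the constant term is a Lagrange multiplier of the reduced problem if there is a solution and no duality gap. On symmetric cones, the Jordan frames of the multipliers converge once merging eigenvalues are grouped. We also obtain an expansion of the same form, with a bounded remainder, for the orbits of every semialgebraic nonexpansive map of a Euclidean space.

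**Keywords** Semidefinite programming · Symmetric cones · Augmented Lagrangian method · Unbounded multipliers · Facial reduction · Monotone operators

**Mathematics Subject Classification** 90C22 · 90C25 · 90C46 · 47H05 · 14P10

## 1 Introduction

In conic programming, Lagrange multipliers may fail to exist even when all the data are linear. An Augmented Lagrangian method can often still be applied, but its dual sequence may go to infinity. Sequential optimality conditions [1, 2] provide a convergence theory that covers this situation. For nonlinear semidefinite programming, Andreani, Fukuda, Haeser, Santos and Secchin [3] showed that if the Jordan product of the constraint and the multiplier tends to zero, then, after a small change of the multipliers, their Jordan frames can be paired in the limit. Thus a part of the multiplier has a limit even when the multiplier has none. That limit is obtained by compactness, along a subsequence. Our goal is to find out whether the whole dual sequence has a limit of this kind, and what the limit says about the problem.

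For convex problems, the basic result is due to Rockafellar [4]: the multipliers converge if the dual problem has a solution, and they are unbounded otherwise. Much later work gives conditions that exclude unboundedness; see [5] for a recent one in the nonconvex case. Less is known about the unbounded sequence $\{\mu^k\}$ itself. For a constant penalty parameter, $\mu^k/k$ converges by a theorem of Pazy [6]. Limits of this type detect strong infeasibility [7–9], but for the Augmented Lagrangian method the limit is zero on every feasible problem. For piecewise linear nonexpansive maps, the orbit stays at a bounded distance from a half-line [10].

Even the convergence of $\mu^k/\|\mu^k\|$ is delicate. It was conjectured in [11] that the normalized orbits of a nonexpansive map without fixed points converge. Ryu [12] disproved this, and there are also counterexamples for convex gradient flows [13]. Convergence of the direction is known for gradient curves of smooth semialgebraic functions [14] and for certain problems of empirical risk minimization [15]. The direction, however, sees only the fastest growing eigenvalues.

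In this paper we determine the sequence up to a vanishing error, for convex semialgebraic problems with a feasible dual and with summable errors in the subproblems. Let $t_k$ be the sum of the first $k$ penalty parameters. If these parameters are bounded and $t_k\to\infty$, or if they grow geometrically, the classical method satisfies

$$\mu^k=m_1(t_k)Z_1+\dots+m_s(t_k)Z_s+Z_0+o(1). \tag{1}$$

Each $m_i$ is a positive rational power of $t$ or of an iterated logarithm of $t$, and only $Z_0$ depends on the starting point. If the dual optimum is not attained, we also prove such an expansion for the safeguarded method with the penalty update of [3].

It follows that $\langle\mu^k,u\rangle$ converges in $[-\infty,+\infty]$ for every $u$, which is convergence in the astral space of [16]. On a symmetric cone the eigenvalues converge in $[0,+\infty]$, and the Jordan frames converge once merging eigenvalues are grouped. Moreover, $Z_1,\dots,Z_s$ is a facial reduction sequence in the sense of Borwein and Wolkowicz [17]. If the problem has a solution and no duality gap, $Z_0$ is a Lagrange multiplier of the reduced problem. In this sense the unmodified method converges to a certificate of the kind used in exact duality theory [18, 19].

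Central paths have Puiseux expansions because they are semialgebraic curves (see [20] for recent work). The orbit of an algorithm has no such description, and we use two other ideas. The first is due to Bewley and Kohlberg [21]. They approximated the value of an $n$-stage stochastic game, up to $O(\log n)$, by a Puiseux series that nearly solves the dynamic programming equation. The second is the repeated passage to logarithmic time, used by Haiden, Katzarkov, Kontsevich and Pandit [22] for flows of metrics on quiver representations. Iterated logarithms also appear in logistic regression [23]. We show that both constructions apply to every semialgebraic maximal monotone operator, that both terminate, and that the remainder converges for subdifferentials. As far as we know, these results are new even for linear semidefinite programming. They also prove the conjecture of [11] for semialgebraic maps.

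Section 2 treats monotone operators. In Sect. 3 we apply the results to the two Augmented Lagrangian algorithms, show that the logarithms are unavoidable, and study facial reduction and Jordan frames. Section 4 discusses the limits of the results.

## 2 Unbounded orbits of semialgebraic monotone operators

Let $\mathcal E$ be a Euclidean space of dimension $N$. We use standard facts on semialgebraic sets [24]: stability under first-order definitions, dimension theory, and Puiseux expansions in one variable. We also use Minty's theorem [25]. It says that the resolvents $J_A=(I+A)^{-1}$ of maximal monotone operators are exactly the firmly nonexpansive maps $\mathcal E\to\mathcal E$, and that $z\mapsto(J_Az,\,z-J_Az)$ is a homeomorphism of $\mathcal E$ onto $\operatorname{gph}A$. All limits and bounds in $t$, and the word integrable, refer to $t\to+\infty$.

Put $\ell_0(t)=t$ and $\ell_{j+1}=\log\ell_j$. A *logarithmic polynomial* is a finite sum

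$$\Gamma(t)=\sum_{i=1}^s m_i(t)Z_i,\qquad m_i=\ell_{j_i}^{\beta_i},\quad \beta_i\in\mathbb Q\cap(0,1],\quad 0\ne Z_i\in\mathcal E, \tag{2}$$

ordered so that $m_{i+1}=o(m_i)$. We allow $s=0$. If all $j_i$ are zero, we call $\Gamma$ a *Puiseux polynomial*.

Let $\mathcal H_d$ be the set of germs at $+\infty$ of the functions $F(\ell_0,\dots,\ell_d)$ with $F$ semialgebraic, and let $\mathcal H=\bigcup_d\mathcal H_d$. For vector-valued germs, membership is understood coordinatewise. The class $\mathcal H_d$ is stable under semialgebraic operations, and $h\circ\log\in\mathcal H_{d+1}$ if $h\in\mathcal H_d$. Its members are definable in the o-minimal real exponential field [26] and algebraic over $\mathbb R(\ell_0,\dots,\ell_d)$. Hence $\mathcal H_d$ is a Hardy field [27], and the following facts hold.

**(H1)** A real germ in $\mathcal H_d$ is eventually $C^1$ and monotone. In particular, a bounded germ converges and has an integrable derivative.

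**(H2)** If $h\in\mathcal H_d$ tends to zero, then $h=O(\ell_d^{-a})$ for some $a>0$.

For (H2), note that two terms of a polynomial equation satisfied by $h\neq0$ must have the same order of magnitude. So $|h|$ has the order of some $\ell_0^{a_0}\cdots\ell_d^{a_d}$, and the first nonzero exponent is negative.

### 2.1 Asymptotic trajectories

**Lemma 1** *Let $\{T_t\}_{t\ge1}$ be a semialgebraic family of nonexpansive maps of $\mathcal E$ with $T_t(0)$ bounded. There are a semialgebraic map $T$ and $\delta>0$ such that, for large $t$,*

$$\|T_tz-Tz\|\le t^{-\delta}\quad\text{whenever }\|z\|\le t^\delta. \tag{3}$$

*Proof* Each curve $t\mapsto T_tz$ is bounded and semialgebraic, so it has a limit $Tz$. The map $T$ is semialgebraic, and by equicontinuity the convergence is uniform on bounded sets. Let $t_0(R)$ be the infimum of the $t_0\geq1$ such that $\|T_tz-Tz\|\le1/R$ for all $t\ge t_0$ and $\|z\|\le R$. This function is finite and semialgebraic, so $t_0(R)<R^M$ for some $M>0$ and all large $R$. Take $\delta=1/M$ and $R=t^\delta$. □

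Let $\{B_t\}$ be a semialgebraic family of maximal monotone operators with $\operatorname{dist}(0,\operatorname{gph}B_t)$ bounded. Then Lemma 1 applies to $T_t=J_{B_t}$. The map $T$ is firmly nonexpansive, so $T=J_B$ for a semialgebraic maximal monotone operator $B$, which we call the *limit* of the family. By Minty's parametrization, a point belongs to $\operatorname{gph}B$ if and only if it is the limit of points of $\operatorname{gph}B_t$.

Given a function $\kappa:\mathbb Q\cap(0,1]\to(0,\infty)$ and a Puiseux polynomial $P=\sum_i t^{\beta_i}c_i$, put $P^\kappa=\sum_i\kappa(\beta_i)t^{\beta_i}c_i$. For $\kappa(\beta)=\beta$ this is $t\dot P$. The next lemma is our counterpart of the construction in [21]. Its termination proof adapts the stabilization of multiplicities in the Newton–Puiseux algorithm.

**Lemma 2** *Let $A$ be semialgebraic and maximal monotone, and let $\kappa$ be as above. There is a Puiseux polynomial $P$ such that the graphs of*

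$$B_t(w)=tA(P(t)+w)+P^\kappa(t) \tag{4}$$

*stay at a bounded distance from the origin, and such that $P=0$ if and only if $A$ has a zero.*

*Proof* Let $G_t=\operatorname{gph}(tA)$. We construct $P_0=0,P_1,P_2,\dots$, and write

$$\xi_i=(P_i,-P_i^\kappa),\qquad r_i(t)=\operatorname{dist}(\xi_i(t),G_t).$$

For $P=P_i$ we have $\operatorname{gph}B_t=G_t-\xi_i(t)$, so we stop as soon as $r_i$ is bounded. Clearly $r_0=O(t)$. Since $\operatorname{gph}A$ is closed, $r_0$ is bounded exactly when $A$ has a zero.

Suppose that $r_i$ is unbounded. Then $r_i\sim at^{\beta_i}$ with $a>0$ and a rational $\beta_i>0$. The maximal monotone graphs $t^{-\beta_i}(G_t-\xi_i(t))$ have a limit $G^{(i)}$, and $0\notin G^{(i)}$. By Minty's theorem, $G^{(i)}$ contains a point

$$v_i=(c_i,-\kappa(\beta_i)c_i),$$

and necessarily $c_i\ne0$. Put $P_{i+1}=P_i+t^{\beta_i}c_i$. Then $\xi_{i+1}=\xi_i+t^{\beta_i}v_i$ and $r_{i+1}=o(t^{\beta_i})$. Thus $1\ge\beta_0>\beta_1>\dots>0$. We assume that the construction never stops and derive a contradiction.

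Fix linear coordinates $z_1,\dots,z_{2N}$ on $\mathcal E\times\mathcal E$. The set $\{(t,z):t\geq 1,\ z\in G_t\}$ has dimension $N+1$. So, for each set $I$ of $N+1$ indices, some nonzero polynomial $Q(t,z_I)$ vanishes on it. Fix one for each $I$. The expression

$$Q\big(t,\xi_i(t)+t^{\beta_i}z\big) \tag{5}$$

is a nonzero finite sum of rational powers of $t$ multiplied by polynomials in $z_I$. Let $t^{\nu_i}Q_i(z)$ be its term with the highest power of $t$. Dividing by $t^{\nu_i}$ and passing to the limit shows that $Q_i$ vanishes on $G^{(i)}$.

Let $o_i\ge1$ be the order of vanishing of $Q_i$ at $v_i$. We claim that

$$\deg Q_{i+1}\le o_i\le\deg Q_i. \tag{6}$$

Write $t^{-\nu_i}Q(t,\xi_{i+1}(t)+t^{\beta_i}z)=\sum_jR_j(t,z)$, with $R_j$ homogeneous of degree $j$ in $z$. Only nonpositive powers of $t$ occur, and the coefficient of $t^0$ is $Q_i(v_i+z)$. To obtain $Q_{i+1}$ we replace $z$ by $t^{-\eta}z$, where $\eta=\beta_i-\beta_{i+1}>0$. The part of degree $o_i$ then contains the power $t^{-\eta o_i}$, while the parts of higher degree contain only lower powers. This proves (6).

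Hence, for all large $i$ and all $I$, we have $o_i=\deg Q_i$. This means that

$$Q_i(z)=H_i(z-v_i)$$

with $H_i$ homogeneous of degree $o_i$.

Let $M_i$ be the least common denominator of $\beta_0,\dots,\beta_{i-1}$. A strictly decreasing sequence of positive rationals has unbounded denominators, so we can fix a large $i$ with $M_i\beta_i\notin\mathbb Z$. In (5), the terms of degree $j$ in $z$ have exponents of $t$ in $j\beta_i+M_i^{-1}\mathbb Z$. Therefore $Q_i$ cannot contain terms of two consecutive degrees. Its part of degree $o_i-1$ is $-\partial_{v_i}H_i$, which must then be zero. So, for every $I$, the polynomial $Q_i$ is invariant under translations along $v_i$ and vanishes on $G^{(i)}+\mathbb Rv_i$.

Two points of a monotone graph cannot differ by a nonzero multiple of $v_i$, because $\langle c_i,-\kappa(\beta_i)c_i\rangle<0$. Thus $(z,a)\mapsto z+av_i$ is injective on $G^{(i)}\times\mathbb R$, and the semialgebraic set $G^{(i)}+\mathbb Rv_i$ has dimension $N+1$. Its projection onto some set $I$ of $N+1$ coordinates has nonempty interior. For this $I$ we get $Q_i=0$, a contradiction. □

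An *asymptotic trajectory* of $A$ is a pair $(y,p)$ of germs in $\mathcal H$ such that

$$p(t)\in A(y(t)),\qquad p\text{ is bounded},\qquad \|\dot y+p\|\text{ is integrable}.$$

Note that $y=O(t)$ for any such pair.

**Theorem 1** *Every semialgebraic maximal monotone operator $A$ on $\mathcal E$ has an asymptotic trajectory $(y,p)$ such that $y-\Gamma$ converges for some logarithmic polynomial $\Gamma$. If $A$ has a zero, then $\Gamma=0$. Otherwise the leading term of $\Gamma$ is $t^\beta c$, with $c\neq0$ and $\beta>0$.*

*Proof* Let $\operatorname{lin}A$ be the linear space of all $\xi\in\mathcal E\times\mathcal E$ with $\operatorname{gph}A+\mathbb R\xi=\operatorname{gph}A$. Its dimension is at most $N$. We argue, for all spaces $\mathcal E$ at once, by induction on

$$\chi(A)=2N-\dim\operatorname{lin}A\ \ge N.$$

If $A$ has a zero $u$, take $y\equiv u$ and $p\equiv0$. This covers $\chi(A)=0$. Otherwise apply Lemma 2 with $\kappa(\beta)=\beta$. Let $t^\beta c$ be the leading term of $P$, and let $B$ be the limit of (4).

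*Step 1: the graph of $B$ inherits the translations of the graph of $A$.* Put

$$U=\{u:(u,0)\in\operatorname{lin}A\},\qquad V=\{v:(u,v)\in\operatorname{lin}A\text{ for some }u\}.$$

Then $\dim U+\dim V=\dim\operatorname{lin}A$. If $(u,v)\in\operatorname{lin}A$, then $(u,tv)$ and $(u/t,v)$ belong to $\operatorname{lin}B_t$. Passing to the limit gives $U\times V\subset\operatorname{lin}B$, so $\chi(B)\le\chi(A)$. Monotonicity of $B$ gives $\langle u,v\rangle\ge0$ on $U\times V$, and hence $U\perp V$.

*Step 2: a shift in time gives a translation.* We claim that

$$(c,(1-\beta)c)\in\operatorname{lin}B. \tag{7}$$

Let $(w,b)\in\operatorname{gph}B$ be the limit of $(w_t,b_t)\in\operatorname{gph}B_t$. Fix $a\in\mathbb R$ and put $\sigma=t+(a/\beta)t^{1-\beta}$, so that $\sigma/t\to1$. From $b_\sigma/\sigma-\dot P(\sigma)\in A(P(\sigma)+w_\sigma)$ we get

$$\Big(w_\sigma+P(\sigma)-P(t),\ \ \frac t\sigma\, b_\sigma-t\big(\dot P(\sigma)-\dot P(t)\big)\Big)\in\operatorname{gph}B_t.$$

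By the mean value theorem, applied to each monomial, $P(\sigma)-P(t)\to ac$ and $t(\dot P(\sigma)-\dot P(t))\to a(\beta-1)c$. Thus $(w+ac,\,b+a(1-\beta)c)\in\operatorname{gph}B$, which proves (7).

*Step 3: the induction hypothesis gives a trajectory of $B$.* If $\beta<1$, the vector (7) is not in $U\times V$, because $U\perp V$. So $\chi(B)<\chi(A)$, and the induction hypothesis applies to $B$.

If $\beta=1$, then $(c,0)\in\operatorname{lin}B$, and monotonicity forces $\langle c,b\rangle$ to be constant for $(w,b)\in\operatorname{gph}B$. Hence

$$B(w+ac)=B'(w)+b_0c\qquad(w\in c^\perp,\ a\in\mathbb R)$$

for some $b_0\in\mathbb R$ and some semialgebraic monotone operator $B'$ on $c^\perp$. The operator $B'$ is maximal, since a proper monotone extension of it would give one of $B$. We have $\dim\operatorname{lin}B'=\dim\operatorname{lin}B-1$, so $\chi(B')=\chi(B)-1<\chi(A)$. If $(v',b')$ is the trajectory of $B'$ given by induction, then $(v'(t)-tb_0c,\ b'(t)+b_0c)$ is an asymptotic trajectory of $B$.

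In both cases, $B$ has an asymptotic trajectory $(v,b)$ such that $v-\Gamma_B$ converges for some logarithmic polynomial $\Gamma_B$.

*Step 4: return to $A$.* Put $z(t)=(v+b)(\log t)$. Then $J_Bz(t)=v(\log t)$ and $z(t)=O(\log t)$. By (3), the germ

$$e(t)=J_{B_t}z(t)-v(\log t)\in\mathcal H$$

is $O(t^{-\delta})$. Also $b(\log t)-e(t)\in B_t(v(\log t)+e(t))$. Define

$$y(t)=P(t)+v(\log t)+e(t),\qquad p(t)=\frac{b(\log t)-e(t)}t-\dot P(t).$$

Then $p(t)\in A(y(t))$, the germ $p$ is bounded, and

$$\dot y(t)+p(t)=\frac{(\dot v+b)(\log t)}t+\dot e(t)-\frac{e(t)}t .$$

The three terms are integrable: the first by a change of variable, the second by (H1), and the third because $e=O(t^{-\delta})$. The theorem follows with $\Gamma=P+\Gamma_B\circ\log$. □

### 2.2 Proximal sequences

A *proximal sequence* for $A$ is a sequence $\{u^k\}_{k\geq0}$ such that

$$\|u^k-\hat u^k\|\le\varepsilon_k,\qquad \hat u^k:=J_{\rho_kA}(u^{k-1}),\qquad \sum_k\varepsilon_k<\infty,$$

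where $\rho_k>0$ and $t_k:=\rho_1+\dots+\rho_k\to\infty$. From now on, $\phi$ denotes a proper, closed, convex function with a semialgebraic epigraph. Its subdifferential is semialgebraic and maximal monotone.

**Lemma 3** *Let $(y,p)$ be an asymptotic trajectory of a maximal monotone operator $A$, and let $\{u^k\}$ be a proximal sequence with $\{\rho_k\}$ bounded. Then $u^k-y(t_k)$ is bounded. If $A=\partial\phi$, it converges.*

*Proof* We consider only large $k$. Put $w^k=u^k-y(t_k)$, $\hat w^k=\hat u^k-y(t_k)$, and

$$e^k=y(t_k)-y(t_{k-1})+\rho_kp(t_k)=\int_{t_{k-1}}^{t_k}\big[(\dot y(t)+p(t))+(p(t_k)-p(t))\big]\,dt.$$

By (H1),

$$\sum_k\|e^k\|\le\int\|\dot y+p\|+\Big(\sup_k\rho_k\Big)\int\|\dot p\|<\infty. \tag{8}$$

Since $y(t_k)=J_{\rho_kA}(y(t_{k-1})+e^k)$, we have $\|w^k\|\le\|w^{k-1}\|+\|e^k\|+\varepsilon_k$. So $\{w^k\}$ is bounded.

Now let $A=\partial\phi$, and define

$$D(t,w)=\phi(y(t)+w)-\phi(y(t))-\langle p(t),w\rangle\ \ge0.$$

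The point $\hat w^k$ minimizes $\rho_kD(t_k,w)+\frac12\|w-w^{k-1}+e^k\|^2$. By strong convexity, for every $w$,

$$\|\hat w^k-w\|^2+2\rho_kD(t_k,\hat w^k)\le\|w^{k-1}-e^k-w\|^2+2\rho_kD(t_k,w). \tag{9}$$

Choose $d$ with $y,p\in\mathcal H_d$, and put $\Omega=\ell_0\cdots\ell_d$ and $\eta=1/(\Omega\,\ell_{d+1}^2)$. The function $\eta$ is decreasing and integrable, while $1/\Omega=\dot\ell_{d+1}$ is not integrable. As $\{\rho_k\}$ is bounded,

$$\sum_k\rho_k\eta(t_k)<\infty,\qquad\sum_k\rho_k/\Omega(t_k)=\infty. \tag{10}$$

Call a bounded germ $\omega\in\mathcal H$ *admissible* if $D(t,\omega(t))\le\eta(t)$. For such a germ put $a_k=\|w^k-\omega(t_k)\|^2$. Taking $w=\omega(t_k)$ in (9), we obtain

$$a_k+2\rho_kD(t_k,\hat w^k)\le a_{k-1}+2\rho_k\eta(t_k)+O\big(\varepsilon_k+\|e^k\|+\|\omega(t_k)-\omega(t_{k-1})\|\big).$$

The last two terms are summable by (8), (10) and (H1). Hence $\{a_k\}$ converges and $\sum_k\rho_kD(t_k,\hat w^k)<\infty$.

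The germ $\omega=0$ is admissible, so this last series is indeed finite. By (10), there is a subsequence along which $\Omega(t_k)D(t_k,\hat w^k)\to0$ and $\hat w^k$ tends to some $\bar w$. It remains to find an admissible germ that tends to $\bar w$. For that germ, $\{a_k\}$ converges and has a subsequence tending to zero, so $w^k\to\bar w$.

For each fixed $R>0$, the germ

$$h_R(t)=\min\Big\{1,\ \Omega(t)\min_{\|w-\bar w\|\le R}D(t,w)\Big\}$$

belongs to $\mathcal H_d$. It has a limit by (H1), and our subsequence shows that the limit is zero. By (H2), $h_R\le\ell_{d+1}^{-2}$ for large $t$. So the closed convex set $\{w:D(t,w)\le\eta(t)\}$ eventually meets the ball of radius $R$ about $\bar w$. Let $\omega(t)$ be the projection of $\bar w$ onto this set. Then $\omega\in\mathcal H_{d+1}$ and $\omega(t)\to\bar w$, as required. □

We consider two regimes for the parameters.

**(R1)** $\{\rho_k\}$ is bounded and $t_k\to\infty$.

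**(R2)** For some $\gamma>1$, we have $\rho_{k+1}=\gamma\rho_k$ for all large $k$.

**Theorem 2** *Let $A$ be semialgebraic and maximal monotone, and let $\{u^k\}$ be a proximal sequence satisfying (R1) or (R2). There is a logarithmic polynomial $\Gamma$ such that $u^k-\Gamma(t_k)$ is bounded. If $A=\partial\phi$, then $u^k-\Gamma(t_k)$ converges.*

*The polynomial $\Gamma$ depends only on $A$ under (R1), and only on $A$ and $\gamma$ under (R2). It is zero if $A$ has a zero, and otherwise its leading term is a power of $t$.*

*Proof* Under (R1), combine Theorem 1 and Lemma 3.

Under (R2), apply Lemma 2 with $\kappa(\beta)=1-\gamma^{-\beta}$, and let $B$ be the limit of (4). If $A$ has a zero, then $P=0$ and $B$ has a zero. For large $k$ we have $P^\kappa(\rho_k)=P(\rho_k)-P(\rho_{k-1})$. So $w^k=u^k-P(\rho_k)$ satisfies

$$\|w^k-J_{B_{\rho_k}}(w^{k-1})\|\le\varepsilon_k.$$

Since $J_{B_t}(0)$ is bounded, $w^k=O(k)$. Then (3) gives $\|w^k-J_B(w^{k-1})\|\le\varepsilon_k+\rho_k^{-\delta}$ for large $k$. Thus $\{w^k\}$ is a proximal sequence for $B$ with unit parameters. By the first case, $w^k-\Gamma_B(k)$ is bounded for a logarithmic polynomial $\Gamma_B$ that depends only on $B$.

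If $A=\partial\phi$, then $B_t=\partial\psi_t$ with $\psi_t=t\phi(P(t)+\cdot)+\langle P^\kappa(t),\cdot\rangle$. Hence $J_{B_t}=\nabla h_t$, where $h_t=(\psi_t+\frac12\|\cdot\|^2)^*$. By (3), the functions $h_t-h_t(0)$ converge to a semialgebraic convex function $h$ with $\nabla h=J_B$. As $\nabla h$ is nonexpansive, $\psi=h^*-\frac12\|\cdot\|^2$ is proper, closed, convex and semialgebraic, and $B=\partial\psi$. So $w^k-\Gamma_B(k)$ converges.

It remains to express $P(\rho_k)+\Gamma_B(k)$ in terms of $t_k$. Put $a=1/\log\gamma$. The sequences $\rho_k-(1-1/\gamma)t_k$, $\,k-a\ell_1(t_k)$ and $\log k-\ell_2(t_k)$ converge. The derivative of a logarithmic polynomial converges, so a convergent change of its argument produces a convergent change of its value. Write $\Gamma_B=P'+\Gamma'\circ\log$, with $P'$ a Puiseux polynomial. We may then take

$$\Gamma(t)=P((1-1/\gamma)t)+P'(a\ell_1(t))+\Gamma'(\ell_2(t)).\qquad\square$$

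**Corollary 1** *Let $T:\mathcal E\to\mathcal E$ be semialgebraic and nonexpansive. There is a logarithmic polynomial $\Gamma$ such that $T^ku=\Gamma(k)+O(1)$ for every $u$. If $T$ has no fixed point, then $T^ku/\|T^ku\|$ converges to a limit that does not depend on $u$.*

*Proof* Apply Theorem 1 to the maximal monotone operator $A=I-T$. The errors

$$y(k)-T(y(k-1))=y(k)-y(k-1)+p(k-1)$$

are summable, as in (8). Since $T$ is nonexpansive, $T^ku-y(k)$ is bounded. If there is no fixed point, then $\Gamma\ne0$, and its leading coefficient gives the limit direction. □

For instance, Corollary 1 applies to the Douglas–Rachford iteration for a linear semidefinite program, including the pathological cases studied in [8].

For arbitrary parameters we can still find the leading direction. The proof compares the iterates with the regularization path, an idea used in [15].

**Proposition 1** *Let $\{u^k\}$ be any proximal sequence for $\partial\phi$. Then $\liminf_k\phi(\hat u^k)=\inf\phi$. If $\phi$ has no minimizer, then $\|u^k\|\to\infty$ and $u^k/\|u^k\|$ converges to a vector that depends only on $\phi$.*

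*Proof* The first assertion is standard. If it fails, there are $v$ and $a>0$ with $\phi(\hat u^k)\ge\phi(v)+a$ for large $k$. Then

$$\|\hat u^k-v\|^2+2a\rho_k\le\|u^{k-1}-v\|^2.$$

So $\{u^k\}$ is bounded, and summation gives $\sum_k\rho_k<\infty$, a contradiction.

The exact sequence with the same starting point stays within $\sum_k\varepsilon_k$ of $\{u^k\}$. For the second assertion we may therefore assume $u^k=\hat u^k$. Then $\phi(u^k)$ decreases to $\inf\phi$. For large $k$, write the least norm element of $C_k=\{\phi\le\phi(u^k)\}$ as $R_kd_k$, with $R_k>0$ and $\|d_k\|=1$. As there is no minimizer, $R_k$ increases to $\infty$.

The vector $d_k$ is a bounded semialgebraic function of the level $\phi(u^k)$. Hence $\sum_k\|d_k-d_{k-1}\|<\infty$, and $\lim_kd_k$ depends only on $\phi$. The projection onto $C_k$ sends $u^{k-1}$ to $u^k$, and $R_{k-1}d_k$ to $R_kd_k$. Therefore

$$\|u^k-R_kd_k\|\le\|u^{k-1}-R_{k-1}d_{k-1}\|+R_{k-1}\|d_k-d_{k-1}\|.$$

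Summing and dividing by $R_k$, we get $u^k/R_k-d_k\to0$ by dominated convergence. □

## 3 Dual convergence of Augmented Lagrangian algorithms without constraint qualifications

Consider the problem

$$\underset{x\in\mathbb R^n}{\text{Minimize}}\ \ f(x)\qquad\text{subject to}\qquad g(x)\in\mathcal K, \tag{P}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathcal E$, and $\mathcal K\subset\mathcal E$ is a closed convex cone with dual cone $\mathcal K^*$. Let $\mathcal L(x,\mu)=f(x)-\langle\mu,g(x)\rangle$. The dual function is $q(\mu)=\inf_x\mathcal L(x,\mu)$ for $\mu\in\mathcal K^*$, and $q(\mu)=-\infty$ otherwise. We write $q^*=\sup q$.

**Assumption 1** The data $f$, $g$ and $\mathcal K$ are semialgebraic. The function $f$ is convex, and $\langle\mu,g(\cdot)\rangle$ is concave for every $\mu\in\mathcal K^*$. The dual is feasible, that is, $q\not\equiv-\infty$.

Every symmetric cone is semialgebraic, being the set of squares of a Euclidean Jordan algebra. We do not assume that (P) is feasible. For convex data, if the solution set of (P) is nonempty and bounded, then the dual is feasible and there is no duality gap [28, Theorem 30.4].

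Let $[\cdot]_+$ be the projection onto $\mathcal K^*$. The Augmented Lagrangian is

$$L_\rho(x,\mu)=f(x)+\frac{\|[\mu-\rho g(x)]_+\|^2-\|\mu\|^2}{2\rho}=\max_{\nu\in\mathcal K^*}\Big\{\mathcal L(x,\nu)-\frac{\|\nu-\mu\|^2}{2\rho}\Big\},$$

and the maximum is attained at $[\mu-\rho g(x)]_+$. Under Assumption 1, $\phi=-q$ is proper, closed, convex and semialgebraic. Write $J_\rho=J_{\rho\partial\phi}$. We need Rockafellar's estimate [4]:

$$\big\|[\mu-\rho g(x)]_+-J_\rho\mu\big\|^2\le2\rho\big(L_\rho(x,\mu)-\inf L_\rho(\cdot,\mu)\big). \tag{11}$$

Its proof is the same for every cone. The expression in braces is convex in $x$ and strongly concave in $\nu$. The minimax theorem [28, Theorem 37.3] gives, with $\hat\nu=J_\rho\mu$,

$$\inf L_\rho(\cdot,\mu)=q(\hat\nu)-\frac{\|\hat\nu-\mu\|^2}{2\rho}\le\mathcal L(x,\hat\nu)-\frac{\|\hat\nu-\mu\|^2}{2\rho},$$

and strong concavity yields (11). In particular the infimum is finite, so the algorithms below are well defined.

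### 3.1 The classical method

> **Algorithm 1** (Classical Augmented Lagrangian method)
>
> Choose $\mu^0\in\mathcal K^*$ and positive sequences $\{\rho_k\}$ and $\{\varepsilon_k\}$ with $\sum_k\rho_k=\infty$ and $\sum_k\varepsilon_k<\infty$. For $k=1,2,\dots$:
>
> (i) Find $x^k$ with $L_{\rho_k}(x^k,\mu^{k-1})\le\inf L_{\rho_k}(\cdot,\mu^{k-1})+\varepsilon_k^2/(2\rho_k)$.
>
> (ii) Set $\mu^k=[\mu^{k-1}-\rho_kg(x^k)]_+$.

**Theorem 3** *Let Assumption 1 hold, and let $\{\mu^k\}$ be generated by Algorithm 1.*

*(a) Under (R1) or (R2), there are a logarithmic polynomial $\Gamma$ and $Z_0\in\mathcal E$ such that*

$$\mu^k=\Gamma(t_k)+Z_0+o(1).$$

*The polynomial $\Gamma$ depends only on the problem and, under (R2), on $\gamma$. It is zero if $q$ has a maximizer. Otherwise $\|\mu^k\|\sim at_k^\beta$ for some $a>0$ and some rational $\beta\in(0,1]$.*

*(b) If $q$ has no maximizer, then for every admissible choice of $\{\rho_k\}$ the sequence $\mu^k/\|\mu^k\|$ converges, and its limit depends only on the problem.*

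*Proof* By (11), $\{\mu^k\}$ is a proximal sequence for $\partial\phi$. Apply Theorem 2 and Proposition 1. □

The next example shows that logarithms of every depth are needed, even for solvable linear semidefinite programs with no duality gap.

**Example 1** Fix $d\ge0$ and put $n_j=2^{d+2-j}$ for $j=0,\dots,d$. Introduce variables $a_0,\dots,a_d$ and $z_{j,l}$, for $0\le j\le d$ and $1\le l\le d+3$. Set $z_{j,0}=1$ and

$$(\zeta_{j,1},\dots,\zeta_{j,d+3})=(a_0,\dots,a_{j-1},\,1,\,\underbrace{a_j,\dots,a_j}_{d+1-j},\,1).$$

Let $\mu(a,z)$ be the block diagonal matrix with the blocks

$$\begin{pmatrix}\zeta_{j,l}&z_{j,l-1}\\ z_{j,l-1}&z_{j,l}\end{pmatrix}.$$

Let $\mathcal E$ be the space of symmetric matrices with this block structure, and let $\mathcal K$ be its semidefinite cone. The matrices $\mu(a,z)$ form an affine space, which we write as $\{\mu:\mathcal A^*\mu=c\}$.

We have $\mu(a,z)\in\mathcal K$ if and only if $a>0$ and $z_{j,l}\ge z_{j,l-1}^2/\zeta_{j,l}$ for all $j$ and $l$. For fixed $a>0$, the least values $z(a)$ are monomials in $a$ with nonpositive exponents, and

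$$z_{j,d+3}(a)=\pi_j(a):=a_j^{2-n_j}\prod_{i<j}a_i^{-n_i}.$$

Let $E_j$ be the diagonal $0$–$1$ matrix that marks the positions of $a_j$, and put $\omega_j=\operatorname{Tr}E_j$. Let $C\in\mathcal K$ be the diagonal matrix that has the entry $\omega_j/(n_j(n_j-2))$ at the position of $z_{j,d+3}$, and zeros elsewhere. Consider (P) with

$$f(x)=\langle c,x\rangle,\qquad g(x)=\mathcal Ax+C.$$

Then $\phi(\mu)=\langle C,\mu\rangle$ for the matrices $\mu(a,z)\in\mathcal K$, and $\phi=+\infty$ elsewhere. Minimizing over $z$ gives the convex function

$$h(a)=\sum_{j=0}^d\frac{\omega_j\,\pi_j(a)}{n_j(n_j-2)}.$$

Its infimum is zero and is not attained. Thus $x=0$ is a solution, there is no duality gap, and there is no Lagrange multiplier.

Now put $a_j(t)=\ell_j(t)^{1/n_j}$ and

$$y=\mu(a,z(a)),\qquad p=\sum_j\omega_j^{-1}\partial_jh(a)\,E_j.$$

By convexity of $h$ we have $p\in\partial\phi(y)$, and $p$ is bounded. Since $\pi_j(a)=a_j^2/(\ell_0\cdots\ell_j)$, we find, for large $t$,

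$$\dot a_j=-\frac{\partial_j\pi_j(a)}{n_j(n_j-2)},\qquad|\partial_j\pi_l(a)|\le\frac{n_j}{\ell_0\cdots\ell_j\,\ell_j^{1/n_j}}\quad(l>j).$$

The last bound is integrable, and so is the derivative of the bounded germ $z(a(t))$. Hence $(y,p)$ is an asymptotic trajectory. By Lemma 3, every run of Algorithm 1 with $\rho_k\equiv1$ satisfies

$$\mu^k=k^{1/n_0}E_0+(\log k)^{1/n_1}E_1+\dots+\ell_d(k)^{1/n_d}E_d+Z_0+o(1).$$

### 3.2 The safeguarded method

The next algorithm uses the safeguard and the penalty update of [3, Algorithm 1]. Its subproblems are solved to a prescribed accuracy in value, whereas [3] uses the norm of the gradient.

> **Algorithm 2** (Safeguarded Augmented Lagrangian method)
>
> Choose $\rho_1>0$, $\tau\in(0,1)$, $\gamma>1$, a compact convex semialgebraic set $S\subset\mathcal K^*$, a point $\bar\mu^1\in S$, and a positive summable sequence $\{\varepsilon_k\}$. For $k=1,2,\dots$:
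>
> (i) Find $x^k$ with $L_{\rho_k}(x^k,\bar\mu^k)\le\inf L_{\rho_k}(\cdot,\bar\mu^k)+\varepsilon_k^2/(2\rho_k)$.
>
> (ii) Set $\mu^k=[\bar\mu^k-\rho_kg(x^k)]_+$, $\ V^k=(\mu^k-\bar\mu^k)/\rho_k$ and $\bar\mu^{k+1}=\operatorname{proj}_S(\mu^k)$.
>
> (iii) Set $\rho_{k+1}=\rho_k$ if $k>1$ and $\|V^k\|\le\tau\|V^{k-1}\|$. Otherwise set $\rho_{k+1}=\gamma\rho_k$.

The safeguard discards the unbounded part of the multiplier at each iteration, and no logarithms arise.

**Theorem 4** *Let Assumption 1 hold, and suppose that $q$ has no maximizer. Then Algorithm 2 has $\rho_k\to\infty$ and*

$$\mu^k=P(\rho_k)+Z_0+o(1),$$

*where $Z_0\in\mathcal E$ and $P\neq0$ is a Puiseux polynomial that depends only on the problem.*

*Proof* By (11), $\|\mu^k-J_{\rho_k}\bar\mu^k\|\le\varepsilon_k$. If $\rho_k$ were eventually equal to some $\rho$, then $V^k\to0$. A limit point of $\{\bar\mu^k\}$ would then be a fixed point of $J_\rho$, hence a maximizer of $q$. So $\rho_k\to\infty$.

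The curve $\rho\mapsto J_\rho(0)$ is semialgebraic. It is $O(\rho)$, because $J_\rho(u+\rho v)=u$ for any $v\in\partial\phi(u)$. Thus $J_\rho(0)=P(\rho)+O(1)$ for a Puiseux polynomial $P$. We have $P\ne0$, since otherwise the inclusion $-J_\rho(0)/\rho\in\partial\phi(J_\rho(0))$ would give a zero of $\partial\phi$ in the limit.

It follows that $\rho_k\|V^k\|=\|P(\rho_k)\|+O(1)$, and this tends to infinity. If $k$ is large and $\rho_k=\rho_{k-1}$, then $\|V^k\|/\|V^{k-1}\|$ is close to $1$, so the test in (iii) fails. Therefore $\rho_{k+1}\ge\gamma\rho_{k-1}$ for all large $k$, and $\sum_k\rho_k^{-\delta}<\infty$ for every $\delta>0$.

The maps $T_\rho=\operatorname{proj}_S\circ J_\rho$ are compositions of two firmly nonexpansive maps, so they are $\frac23$-averaged [25]. By Lemma 1 they have a limit $T$, also $\frac23$-averaged, and

$$\sum_k\|\bar\mu^{k+1}-T\bar\mu^k\|<\infty.$$

The map $T$ takes its values in $S$, so it has a fixed point. All its orbits then converge, by the Krasnosel'skii–Mann theorem [25]. The orbit started at $\bar\mu^k$ stays within the $k$-th tail of the above series from the sequence $\bar\mu^k,\bar\mu^{k+1},\dots$. Hence $\{\bar\mu^k\}$ is a Cauchy sequence.

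Finally, Lemma 1 applied to the maps $J_\rho-P(\rho)$ shows that $J_{\rho_k}\bar\mu^k-P(\rho_k)$ converges. □

### 3.3 Facial reduction and Jordan frames

In this subsection we assume the hypotheses of Theorem 3(a) or of Theorem 4. Thus

$$\mu^k=\Gamma(\theta_k)+Z_0+o(1),\qquad\Gamma=m_1Z_1+\dots+m_sZ_s, \tag{12}$$

with $\Gamma$ as in (2), where $\theta_k=t_k$ or $\theta_k=\rho_k$, respectively. Define $F_0=\mathcal K$ and $F_i=F_{i-1}\cap Z_i^\perp$ for $i=1,\dots,s$.

**Theorem 5** *Under the hypotheses of Theorem 3(a) or Theorem 4, the following statements hold.*

*(a) For every $u\in\mathcal E$, the limit $\Lambda(u)=\lim_k\langle\mu^k,u\rangle$ exists in $[-\infty,+\infty]$. We have $\Lambda\ge0$ on $\mathcal K$, and $\Lambda(g(x))\le f(x)-q^*$ for all $x\in\mathbb R^n$.*

*(b) We have $Z_i\in F_{i-1}^*$ for $i=1,\dots,s$, and $Z_0\in F_s^*$. In particular, each $F_i$ is a face of $\mathcal K$.*

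*(c) If $q^*<\infty$, then $g(x)\in F_s$ for every feasible $x$. If moreover $x^*$ is feasible and $f(x^*)=q^*$, then $\langle Z_0,g(x^*)\rangle=0$, and $x^*$ minimizes $\mathcal L(\cdot,Z_0)$ on $\{x:g(x)\in\operatorname{span}F_s\}$.*

*(d) If $q^*=\infty$, then the vector $(\langle Z_1,u\rangle,\dots,\langle Z_s,u\rangle)$ is lexicographically negative for all $u\in g(\mathbb R^n)$, and lexicographically nonnegative for all $u\in\mathcal K$. This certifies that (P) is infeasible.*

*Proof* By (12), $\Lambda(u)=\langle Z_0,u\rangle$ if $\langle Z_1,u\rangle,\dots,\langle Z_s,u\rangle$ all vanish. Otherwise $\Lambda(u)=\pm\infty$, with the sign of the first of these numbers that is not zero. Since $\mu^k\in\mathcal K^*$, we have $\Lambda\ge0$ on $\mathcal K$.

Let $\hat\mu^k$ be $J_{\rho_k}\mu^{k-1}$ for Algorithm 1 and $J_{\rho_k}\bar\mu^k$ for Algorithm 2. Then $\hat\mu^k-\mu^k\to0$, and $\limsup_kq(\hat\mu^k)=q^*$. For Algorithm 1 the latter is Proposition 1. For Algorithm 2 it follows from

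$$q(\hat\mu^k)\ge q(\nu)-\|\nu-\bar\mu^k\|^2/(2\rho_k)\qquad\text{for all }\nu.$$

Passing to the limit along a subsequence in $\langle\hat\mu^k,g(x)\rangle\le f(x)-q(\hat\mu^k)$ completes (a). Statements (b) and (d) follow from (a) and the description of $\Lambda$.

If $q^*<\infty$ and $x$ is feasible, then $\Lambda(g(x))$ is finite by (a), so $g(x)\in F_s$. If $g(x)\in\operatorname{span}F_s$, then $\Lambda(g(x))=\langle Z_0,g(x)\rangle$, and (a) reads $\mathcal L(x,Z_0)\ge q^*$. At $x^*$, (a) gives $\Lambda(g(x^*))=0$, so $\mathcal L(x^*,Z_0)=q^*$. This proves (c). □

For linear data $f(x)=\langle c,x\rangle$ and $g(x)=\mathcal Ax+C$, we have $\mathcal A^*\hat\mu^k=c$ and $q(\hat\mu^k)=-\langle C,\hat\mu^k\rangle$. If $q^*<\infty$, then (12) gives

$$\mathcal A^*Z_i=0,\quad\langle C,Z_i\rangle=0\quad(1\le i\le s),\qquad\mathcal A^*Z_0=c,\quad-\langle C,Z_0\rangle=q^*.$$

Together with (b), these are the relations of the extended duals based on facial reduction [17–19]. Some of the steps may be redundant, and we do not claim that $F_s$ is the minimal face.

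Now let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra $(\mathcal E,\circ)$ of rank $r$. Each $u\in\mathcal E$ has a spectral decomposition $u=\sum_{i=1}^r\lambda_i(u)c_i(u)$, with $\lambda_1(u)\ge\dots\ge\lambda_r(u)$ and a Jordan frame $\{c_i(u)\}$ [29]. The functions $\lambda_i$ are semialgebraic, and they are Lipschitz [30]. Since frames are not unique at multiple eigenvalues, we group the indices: $i$ and $j$ are in the same *class* if $\lambda_i(\mu^k)-\lambda_j(\mu^k)\to0$.

**Theorem 6** *Let $\mathcal K$ be symmetric, and let the hypotheses of Theorem 3(a) or Theorem 4 hold. For each class $I$ there are $\lambda_I\in[0,+\infty]$ and an idempotent $c_I$ such that, along the whole sequence,*

$$\lambda_i(\mu^k)\to\lambda_I\quad(i\in I),\qquad\sum_{i\in I}c_i(\mu^k)\to c_I.$$

*If $\lambda_I=+\infty$, then $c_I\circ g(x)=0$ for every feasible $x$. If $\lambda_I>0$, then $c_I\circ g(x^*)=0$ for every feasible $x^*$ with $f(x^*)=q^*$.*

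*Proof* Put $Y=\Gamma+Z_0$. By (12), $\lambda_i(\mu^k)-\lambda_i(Y(\theta_k))\to0$. The germs $\lambda_i(Y)$ and their differences belong to $\mathcal H$, so they have limits in the extended real line. This gives $\lambda_I$. It also gives $\eta>0$ such that, for large $t$, eigenvalues of $Y(t)$ from different classes are at least $3\eta$ apart.

For a function $h:\mathbb R\to\mathbb R$, write $h(u)=\sum_ih(\lambda_i(u))c_i(u)$. Since the members of a frame are orthogonal and sum to the unit element,

$$\|h(u)-h(v)\|^2=\sum_{i,j}\big(h(\lambda_i(u))-h(\lambda_j(v))\big)^2\langle c_i(u),c_j(v)\rangle.$$

The weights are nonnegative. Comparing with the case where $h$ is the identity, we get

$$\|h(u)-h(v)\|\le\operatorname{Lip}(h)\,\|u-v\|.$$

Fix $i_0\in I$. Let $h_t$ be the piecewise linear function that equals $1$ within distance $\eta$ of $\lambda_{i_0}(Y(t))$, vanishes beyond distance $2\eta$, and has Lipschitz constant $1/\eta$. Then $h_t(Y(t))$ is a bounded germ in $\mathcal H$, so it has a limit $c_I$. For large $k$,

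$$\Big\|\sum_{i\in I}c_i(\mu^k)-h_{\theta_k}(Y(\theta_k))\Big\|=\big\|h_{\theta_k}(\mu^k)-h_{\theta_k}(Y(\theta_k))\big\|\le\frac{\|\mu^k-Y(\theta_k)\|}\eta\to0.$$

So the sums converge to $c_I$, which is an idempotent.

For $u\in\mathcal K$ we have

$$\langle\mu^k,u\rangle\ge\Big(\min_{i\in I}\lambda_i(\mu^k)\Big)\Big\langle\sum_{i\in I}c_i(\mu^k),u\Big\rangle.$$

Hence $\langle c_I,u\rangle=0$ if $\lambda_I=+\infty$ and $\Lambda(u)<\infty$, and also if $\lambda_I>0$ and $\Lambda(u)=0$. Two orthogonal elements of $\mathcal K$ have zero Jordan product [29]. The last two assertions now follow from Theorem 5(a). □

## 4 Final remarks

In [3], the Jordan frames of possibly unbounded multipliers are paired with those of the constraint along a subsequence. For convex semialgebraic problems with a feasible dual, and for the algorithms and regimes of Theorems 3(a) and 4, we showed that the whole dual sequence has a finite expansion. Its grouped frames converge, and the coefficients of the expansion perform facial reduction. If there is a solution and no duality gap, the constant term is a Lagrange multiplier of the reduced problem. This describes, for these problems, the unbounded case of Rockafellar's alternative.

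The results have some limits. Unlike those of [3], they require convexity and an accuracy criterion on the values of the subproblems. For the classical method with irregular unbounded penalty parameters, we proved convergence of the leading direction only. The expansion is asymptotic: we give no finite procedure for recovering its coefficients, and Example 1 shows that some terms grow too slowly to be observed in a computation. The counterexample of [12] shows that semialgebraicity cannot simply be dropped from Corollary 1. We do not know whether similar expansions hold for other tame classes, such as problems over the exponential cone.

## References

1. Andreani, R., Haeser, G., Martínez, J.M.: On sequential optimality conditions for smooth constrained optimization. Optimization **60**, 627–641 (2011)
2. Andreani, R., Haeser, G., Viana, D.S.: Optimality conditions and global convergence for nonlinear semidefinite programming. Math. Program. **180**, 203–235 (2020)
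3. Andreani, R., Fukuda, E.H., Haeser, G., Santos, D.O., Secchin, L.D.: On the use of Jordan Algebras for improving global convergence of an Augmented Lagrangian method in nonlinear semidefinite programming. Comput. Optim. Appl. (2021). https://doi.org/10.1007/s10589-021-00281-8
4. Rockafellar, R.T.: Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res. **1**, 97–116 (1976)
5. Kanzow, C., Krüger, J.: Convergence of the safeguarded augmented Lagrangian method under the Polyak-Lojasiewicz constraint qualification for constrained composite optimization. arXiv:2606.25567 (2026)
6. Pazy, A.: Asymptotic behavior of contractions in Hilbert space. Israel J. Math. **9**, 235–240 (1971)
7. Banjac, G., Goulart, P., Stellato, B., Boyd, S.: Infeasibility detection in the alternating direction method of multipliers for convex optimization. J. Optim. Theory Appl. **183**, 490–519 (2019)
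8. Liu, Y., Ryu, E.K., Yin, W.: A new use of Douglas–Rachford splitting for identifying infeasible, unbounded, and pathological conic programs. Math. Program. **177**, 225–253 (2019)
9. Dai, Y.-H., Zhang, L.: The augmented Lagrangian method can approximately solve convex optimization with least constraint violation. Math. Program. **200**, 633–667 (2023)
10. Kohlberg, E.: Invariant half-lines of nonexpansive piecewise-linear transformations. Math. Oper. Res. **5**, 366–372 (1980)
11. Bauschke, H.H., Douglas, G.R., Moursi, W.M.: On a result of Pazy concerning the asymptotic behaviour of nonexpansive mappings. J. Fixed Point Theory Appl. **18**, 297–307 (2016)
12. Ryu, E.K.: Cosmic divergence, weak cosmic convergence, and fixed points at infinity. J. Fixed Point Theory Appl. **20**, 109 (2018)
13. Daniilidis, A., Haddou, M., Ley, O.: A convex function satisfying the Łojasiewicz inequality but failing the gradient conjecture both at zero and infinity. Bull. Lond. Math. Soc. **54**, 590–608 (2022)
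14. Grandjean, V.: On the limit set at infinity of a gradient trajectory of a semialgebraic function. J. Differ. Equ. **233**, 22–41 (2007)
15. Ji, Z., Dudík, M., Schapire, R.E., Telgarsky, M.: Gradient descent follows the regularization path for general losses. In: Conference on Learning Theory (2020)
16. Dudík, M., Schapire, R.E., Telgarsky, M.: Convex analysis at infinity: an introduction to astral space. arXiv:2205.03260 (2022)
17. Borwein, J.M., Wolkowicz, H.: Regularizing the abstract convex program. J. Math. Anal. Appl. **83**, 495–530 (1981)
18. Ramana, M.V.: An exact duality theory for semidefinite programming and its complexity implications. Math. Program. **77**, 129–162 (1997)
19. Liu, M., Pataki, G.: Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. Math. Program. **167**, 435–480 (2018)
20. Mohammad-Nezhad, A., Sampourmahani, P., Terlaky, T.: Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080 (2026)
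21. Bewley, T., Kohlberg, E.: The asymptotic solution of a recursion equation occurring in stochastic games. Math. Oper. Res. **1**, 321–336 (1976)
22. Haiden, F., Katzarkov, L., Kontsevich, M., Pandit, P.: Semistability, modular lattices, and iterated logarithms. J. Differ. Geom. **123**, 21–66 (2023)
23. Soudry, D., Hoffer, E., Nacson, M.S., Gunasekar, S., Srebro, N.: The implicit bias of gradient descent on separable data. J. Mach. Learn. Res. **19**(70), 1–57 (2018)
24. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
25. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
26. Wilkie, A.J.: Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Am. Math. Soc. **9**, 1051–1094 (1996)
27. Rosenlicht, M.: Hardy fields. J. Math. Anal. Appl. **93**, 297–311 (1983)
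28. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
29. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Clarendon Press, Oxford (1994)
30. Baes, M.: Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras. Linear Algebra Appl. **422**, 664–700 (2007)
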